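\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{eg}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}

\title{A Shared Budget for Battling Influencers: Efficient No-Regret Play Without Money and Implications to Value Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a receiver averages the reports of influencers who disagree, the influencers exaggerate and the output stops representing them. Forcing them to be truthful does not repair this, since every truthful receiver loses a constant amount of welfare. We introduce a receiver that lets the influencers exaggerate within one shared budget, and adds noise to its output when they overspend. It uses no payments, no prior and no memory. We prove that in a large population, any no-regret behavior brings its output to the social optimum, in every dimension. If the spread of the $n$ targets is bounded below, the game has exactly one coarse correlated equilibrium. There all influencers exaggerate by the same factor, the exaggerations cancel exactly, and the price of anarchy is $1+O(1/n)$. Asymptotic optimality extends to independent private targets, and to arbitrary preferences over finitely many policies when the decision can be delayed. We also prove that with two influencers no receiver can make no-regret play efficient, although a simple one makes every correlated equilibrium nearly so. We discuss what this means for value alignment.
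\end{abstract}

\section{Introduction}

Many decisions are made by splitting the difference. Tenants set the temperature of a building, reviewers score a proposal, and annotators tell a language model how cautious to be. Anyone who knows that the answers will be averaged has a reason to overstate. \citet{wu2025} modeled this as the \emph{Battling Influencers Game} (BIG). They proved that, when targets are distinct, all influencers except at most one play on the boundary of the action space. They left open the design of a receiver that removes the incentive.

The reason to want such a receiver is that its output should represent the people who supplied the data. Truthfulness defeats this purpose: a truthful receiver misses the average target by a constant, however many influencers there are (Proposition~\ref{prop:barriers}). We therefore ask for the socially optimal output directly. The receiver gets no money and no knowledge of the population beyond a bound on the targets. We do not assume that the influencers find an equilibrium or know one another's targets. We assume only that they have no regret, the standard guarantee of online learning.

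Our main result is that this is possible. BIG limits each influencer separately. We limit the \emph{variance} of all the actions together, and enforce the limit with noise that hurts everyone equally. All influencers then face the same price for exaggeration, so \textbf{they exaggerate in proportion and their exaggerations cancel}. For $n$ equally weighted influencers we prove the following.
\begin{itemize}
\item If the spread of the targets is at least a fixed constant, there is a unique coarse correlated equilibrium. Its mean output is exactly the average target, and its social loss is $1+O(1/n)$ times the optimum (Theorem~\ref{thm:unique}).
\item For arbitrary targets, fixed or independently drawn, every no-regret play is within $O(n^{-1/4})$ of the optimum (Theorem~\ref{thm:main}). Neither bound depends on the dimension.
\item For two influencers, every receiver has a coarse correlated equilibrium that loses a constant at some targets (Theorem~\ref{thm:two}).
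\end{itemize}

The construction is not tied to squared distance. If the receiver can impose a common cost, such as a delay, it handles arbitrary linear rewards (Theorem~\ref{thm:linear}). For value alignment, this gives an aggregation rule under which unpaid, self-interested data providers arrive at a nearly welfare-maximizing policy.

\section{Related Work}

\citet{li2026} extend the analysis of BIG to Bayesian games and find that exaggeration persists. Proposed remedies have mostly aimed at truthfulness. \citet{park2024}, \citet{sun2024} and \citet{soumalias2024} obtain it with payments. Without payments it is costly. \citet{buening2025} show that strategyproof learning from human feedback can lose a factor $n$ in welfare. For squared loss, the one-parameter case of Theorem 4.5 of \citet{huang2026} rules out a ratio below $2$ for two agents, even with randomization. For unsquared distance, \citet{jia2026} shows that the best deterministic ratio over all populations and dimensions is about $1.55$. \citet{hao2026} obtain vanishing error for scalar targets in a truthful Bayesian equilibrium, with a mechanism built from the providers' distributions. Our receiver does not use these distributions, and its guarantee covers all equilibria and all no-regret play. Virtual implementation by iterated dominance \citep{abreu1992} does not give such a guarantee, because no-regret play can be supported on dominated actions \citep{viossat2013}.

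Several ingredients of our receiver are old. Averaging messages under a quadratic charge is the idea of \citet{groves1977}, and quadratic voting \citep{lalley2018} is similar. Both charge individuals money. \citet{hylland1979} instead give each voter a private quadratic budget. Equilibria in which a shared constraint has a common multiplier go back to \citet{rosen1965}. Variance serves as a penalty under quadratic loss in \citet{kovac2009}, and \citet{chen2023} add disagreement-dependent noise to the data returned to individual agents. Our analysis sums unilateral deviations, as in the smoothness method \citep{roughgarden2015}. It uses the small influence of each player, as \citet{blum2010} do for routing and \citet{feldman2016} do for large markets. Coarse correlated equilibria of quadratic games are known to differ from Nash equilibria \citep{moulin2014}, and this defeats the direct translation of the Groves--Ledyard charge into noise (Proposition~\ref{prop:linear}). Our contribution is a public penalty that survives coarse correlation at vanishing cost, together with an impossibility theorem that covers all two-player receivers.

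\section{Problem Definition}

There are $n\ge2$ influencers with weights $w_i>0$ that sum to one. Let $w:=\max_i w_i$, so that $w=1/n$ for equal weights. Influencer $i$ has a target $t_i$ in the unit ball of $\R^d$. We write $|\cdot|$ for the Euclidean norm. For profiles $x,y\in(\R^d)^n$ define
\[
\bar x:=\sum_i w_ix_i,\qquad C(x,y):=\sum_i w_i(x_i-\bar x)\cdot(y_i-\bar y),\qquad D(x):=C(x,x),
\]
and $\|x\|^2:=\sum_i w_i|x_i|^2=|\bar x|^2+D(x)$. The \emph{spread} of the targets is $\sigma:=\sqrt{D(t)}\le1$.

In BIG, with normalized weights and no background term, the influencers choose points $x_i$ and the receiver outputs $\bar x$. We let a designer choose the receiver.

\begin{df}[Receiver]
A receiver gives each influencer a compact metric action space. It maps each joint action $x$ to a random output $\hat x\in\R^d$ whose mean and second moment are continuous in $x$. The loss of influencer $i$ is $\ell_i(x):=\E|\hat x-t_i|^2$, where the expectation is over the receiver's randomness.
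\end{df}

The social loss is $\sum_i w_i\ell_i=\sigma^2+\E|\hat x-\bar t|^2$. Its minimum $\sigma^2$ is attained by the output $\bar t$.

\begin{df}[Play, Regret and Excess]
A \emph{play} is a joint distribution of the targets $t$ and the actions $x$. Its \emph{excess loss} is $\Ex:=\E|\hat x-\bar t|^2$. The \emph{regret} of influencer $i$ is
\[
R_i:=\sup_{y_i(\cdot)}\E\big[\ell_i(x)-\ell_i(y_i(t_i),x_{-i})\big],
\]
where $y_i(\cdot)$ ranges over measurable maps from targets to actions. The total regret is $R:=\sum_i\max\{R_i,0\}$. A play with $R=0$ is a \emph{coarse correlated equilibrium} (CCE).
\end{df}

For fixed targets, the CCEs include all Nash and correlated equilibria. For random targets, they include all Bayes--Nash equilibria. If the game is repeated, a uniformly random round is a play, and $R_i$ is the usual average external regret.

The same receiver is used in every round, and it has no memory. A receiver that reused old reports would create incentives across rounds which regret does not measure.

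\section{The Budgeted Receiver and Its Equilibria}

\begin{df}[Budgeted Receiver]\label{df:budget}
Fix $0<\eta\le1/4$ and put $h:=1000w/\eta^3$. We assume that the population is large enough that $h\le1$. The common action space $\X$ is the ball of radius $\rho:=6/\eta$ about the origin. The output is
\[
\hat x:=\bar x+\sqrt{V(x)}\,\xi,\qquad V(x):=\psi\big(D(x)-4\big),
\]
where $\xi$ is independent noise with $\E\xi=0$ and $\E|\xi|^2=1$, and
\begin{equation}\label{eq:psi}
\psi(u):=\max_{0\le p\le1}\Big(pu-\frac{hp^2}{2}\Big)=
\begin{cases}0&u\le0,\\ u^2/(2h)&0\le u\le h,\\ u-h/2&u\ge h.\end{cases}
\end{equation}
\end{df}

Thus the influencers may spend a variance of $4$ for free, and the overdraft is returned to them as noise. The function $\psi$ is convex and nondecreasing, and $\psi'$ is $(1/h)$-Lipschitz. We call $\psi'(D(x)-4)$ the \emph{price}. The losses are $\ell_i(x)=|\bar x-t_i|^2+V(x)$. Because $V$ is common to all influencers, the potential of \citet{wu2025} survives.

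\begin{prop}[Potential Game]\label{prop:potential}
For any noise variance $V(x)$, the game has the exact potential
\[
\phi(x):=|\bar x-\bar t|^2+V(x)-2C(t,x)=|\bar x|^2+V(x)-2\sum_j w_jt_j\cdot x_j+|\bar t|^2.
\]
\end{prop}
\begin{proof}
The two expressions agree because $C(t,x)=\sum_jw_jt_j\cdot x_j-\bar t\cdot\bar x$. The difference
$\ell_i-\phi=2\sum_{j\ne i}w_j(t_j-t_i)\cdot x_j+|t_i|^2-|\bar t|^2$ does not depend on $x_i$.
\end{proof}

A convex potential does not by itself control CCEs. The next lemma shows that this one does. Write
\[
G(x,y):=\sum_i\big[\ell_i(x)-\ell_i(y_i,x_{-i})\big].
\]
If each $y_i$ is a function of $t_i$, then every play satisfies $\E G(x,y)\le R$.

\begin{lem}[Regret Controls the Potential]\label{lem:key}
For all targets and all $x,y\in\X^n$,
\[
G(x,y)\ge\phi(x)-\phi(y)-0.3\,\eta\,\|x-y\|^2.
\]
\end{lem}
\begin{proof}
We have $|\bar x|^2+V(x)=F(\bar x,\|x\|^2)$, where by \eqref{eq:psi}
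\[
F(m,q):=|m|^2+\psi(q-|m|^2-4)=\max_{0\le p\le1}\Big\{(1-p)|m|^2+p(q-4)-\frac{hp^2}{2}\Big\}.
\]
Since the price never exceeds one, $F$ is a maximum of convex functions. Hence it is jointly convex in $(m,q)$.

We also need an upper bound on $F$. With $u=q-|m|^2-4$, the monotonicity and smoothness of $\psi$ give
\begin{align}
F(m+a,q+b)&\le|m+a|^2+\psi(u+b-2m\cdot a)\notag\\
&\le F(m,q)+\nabla F(m,q)\cdot(a,b)+|a|^2+\frac{(b-2m\cdot a)^2}{2h}.\label{eq:upper}
\end{align}
Take $(m,q)=(\bar x,\|x\|^2)$. When influencer $i$ moves from $x_i$ to $y_i$, this pair changes by
\[
a_i=w_i(y_i-x_i),\qquad b_i=w_i(|y_i|^2-|x_i|^2).
\]
Moreover $|b_i-2m\cdot a_i|=|a_i\cdot(y_i+x_i-2\bar x)|\le4\rho|a_i|$.

Now sum \eqref{eq:upper} over $i$. The increments $(a_i,b_i)$ add up to $(\bar y,\|y\|^2)-(m,q)$. By convexity, the gradient terms add up to at most $F(\bar y,\|y\|^2)-F(m,q)$. The quadratic terms add up to at most
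\[
\Big(1+\frac{8\rho^2}{h}\Big)\sum_i|a_i|^2\le(w+0.288\eta)\|x-y\|^2\le0.3\eta\|x-y\|^2,
\]
using $w\le\eta^3/1000$. The rest of $\phi$ is affine in $x$, so
\[
\sum_i\big[\phi(y_i,x_{-i})-\phi(x)\big]\le\phi(y)-\phi(x)+0.3\eta\|x-y\|^2.
\]
By Proposition~\ref{prop:potential}, the left side is $-G(x,y)$.
\end{proof}

We can now solve the game whenever the influencers disagree by at least $\eta$.

\begin{thm}[Proportional Exaggeration]\label{thm:unique}
Fix targets with $\sigma\ge\eta$, and let $p>0$ solve $p^2(4+hp)=\sigma^2$. The only CCE is the pure Nash equilibrium
\[
x_i^*=\bar t+\frac{t_i-\bar t}{p}.
\]
Its mean output is exactly $\bar t$, and its social loss is at most $(1+125w/\eta^3)\,\sigma^2$. Every play satisfies $\E\|x-x^*\|^2\le10R/\eta$.
\end{thm}
\begin{proof}
We have $p\le\sigma/2\le1/2$. Hence $\sigma^2\le4.5p^2$, and so $p\ge0.4\eta$. It follows that $|x_i^*|\le1+5/\eta\le\rho$.

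Next, $\bar x^*=\bar t$ and $D(x^*)=\sigma^2/p^2=4+hp$. The price at $x^*$ is therefore $p$, and $V(x^*)=hp^2/2\le h\sigma^2/8$. This gives the stated social loss.

Let $e=x-x^*$. By convexity of $\psi$ and the identity $pC(x^*,e)=C(t,e)$,
\[
V(x)-V(x^*)\ge p\big(D(x)-D(x^*)\big)=pD(e)+2C(t,e).
\]
Therefore $\phi(x)-\phi(x^*)\ge|\bar e|^2+pD(e)\ge0.4\eta\|e\|^2$. So $x^*$ minimizes the potential and is a Nash equilibrium. Lemma~\ref{lem:key} gives $G(x,x^*)\ge0.1\eta\|e\|^2$. Taking expectations proves the last claim, and $R=0$ gives uniqueness.
\end{proof}

\begin{eg}[A Majority and a Minority]
Let $d=1$. Suppose that $80\%$ of the influencers have target $0$ and $20\%$ have target $1$, so $\bar t=0.2$ and $\sigma=0.4$. In BIG on $[-\rho,\rho]$, it is an equilibrium for the minority to play $\rho$ and the majority to play $-\rho/4$. The output is $0$, as if the minority were absent. The median also outputs $0$.

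Under the budgeted receiver with $\eta=1/4$, the price tends to $0.2$ as $n$ grows. The majority's action tends to $-0.8$ and the minority's to $4.2$. Each group overstates its distance from the mean about fivefold, and the average action is exactly $0.2$.
\end{eg}

We next drop the assumption on the spread and allow private targets. An influencer can no longer play $x_i^*$, which depends on the whole profile. We compare the play with strategies that use only the influencer's own target. They appear in the analysis only, and nobody has to compute them.

\begin{lem}[Reference Strategies]\label{lem:ref}
Let the targets be independent. Put $\mu:=\E\bar t$, $\tau^2:=\E\sum_iw_i|t_i-\mu|^2$ and $\kappa:=2/(\tau+\eta)$. Fix $z$ with $|z|\le1$, and let $y_i:=z+\kappa(t_i-\mu)$. Then $y_i\in\X$, $\E|\bar t-\mu|^2\le w$ and $\E|\bar y-z|^2\le4w$. Every play satisfies
\begin{align}
\E\|x-y\|^2&\le\E\big[|\bar x-\bar y|^2+2V(x)\big]+19,\label{eq:size}\\
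\E G(x,y)&\ge\E\big[|\bar x-\bar t|^2-|\bar y-\bar t|^2+0.35V(x)-0.3\eta|\bar x-\bar y|^2\big]-\frac h2-10\eta.\label{eq:master}
\end{align}
\end{lem}
\begin{proof}
Note that $\tau\le1$, $\kappa\tau\le2$ and $1\le\kappa\le2/\eta$. Hence $|y_i|\le1+4/\eta\le\rho$. Independence gives
\[
\E|\bar t-\mu|^2=\sum_iw_i^2\,\E|t_i-\E t_i|^2\le w\tau^2,
\]
and so $\E|\bar y-z|^2\le\kappa^2\tau^2w\le4w$.

\emph{The reference strategies create little noise.} Let $W:=\kappa^2\sum_iw_i|t_i-\mu|^2$. Then $D(y)\le W$ and $\E W\le4$, so $V(y)\le|W-\E W|$. By independence and $|t_i-\mu|\le2$,
\[
\operatorname{Var}W\le4w\kappa^4\tau^2\le64w/\eta^2=0.064\,h\eta.
\]
Thus $\E V(y)\le\sqrt{0.064\,h\eta}\le0.13(h+\eta)$.

By \eqref{eq:psi}, every profile satisfies $D\le V+4+h/2$. Therefore
\[
D(x-y)\le2D(x)+2D(y)\le2V(x)+2V(y)+18,
\]
and \eqref{eq:size} follows.

\emph{They nearly maximize the covariance.} By Cauchy--Schwarz and $2\sqrt D\le2+D/2$, every profile $x$ satisfies
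\[
2C(t,x)\le2\sigma\sqrt{D(x)}\le4\sigma+\frac h4+\frac{V(x)}2.
\]
On the other hand, $C(t,y)=\kappa\sigma^2$ and $\E\sigma^2=\tau^2-\E|\bar t-\mu|^2\in[(1-w)\tau^2,\tau^2]$. Hence
\[
2\E C(t,y)\ge\frac{4(1-w)\tau^2}{\tau+\eta}\ge4\tau-4\eta-4w\ge4\E\sigma-4\eta-4w.
\]
Combining these bounds,
\[
\E[\phi(x)-\phi(y)]\ge\E\Big[|\bar x-\bar t|^2-|\bar y-\bar t|^2+\frac{V(x)}2\Big]-\frac h4-4\eta-4w-0.13(h+\eta).
\]
Insert this and \eqref{eq:size} into Lemma~\ref{lem:key}. The coefficient of $V(x)$ becomes $1/2-0.6\eta\ge0.35$. The constants total $0.38h+9.83\eta+4w\le h/2+10\eta$. This proves \eqref{eq:master}.
\end{proof}

\begin{thm}[No-Regret Play Is Efficient]\label{thm:main}
Let the targets be fixed, or independent with arbitrary and possibly different distributions. Every play of the budgeted receiver satisfies
\[
\Ex\le30\eta+2h+3R.
\]
In particular, with $\eta=w^{1/4}$, every CCE has excess loss $O(w^{1/4})$ as $w\to0$, uniformly over dimensions and target distributions.
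\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:ref} with $z=\mu$. Then $\bar y-\bar t=(\kappa-1)(\bar t-\mu)$, so $\E|\bar y-\bar t|^2\le\E|\bar y-z|^2\le4w$. Also $0.3\eta|\bar x-\bar y|^2\le0.15(|\bar x-\bar t|^2+|\bar y-\bar t|^2)$. Since $\Ex=\E[|\bar x-\bar t|^2+V(x)]$, inequality \eqref{eq:master} gives
\[
R\ge0.35\,\Ex-4.6w-h/2-10\eta.
\]
Rearranging, with $w\le\eta^3/1000$, proves the claim.
\end{proof}

The total regret $R$ is a sum over $n$ influencers. This does not slow learning, because each influencer's effect on its own loss is proportional to its weight.

\begin{cor}[Gradient Dynamics]\label{cor:ogd}
Fix the targets. Suppose that influencers of total weight $\beta$ act arbitrarily for $T$ rounds, while the others run projected online gradient descent with the standard step size. The average excess loss is at most
\[
30\eta+2h+\frac{648}{\eta^2}\Big(\frac1{\sqrt T}+\beta\Big).
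\]
\end{cor}
\begin{proof}
The loss $\ell_i$ is convex in $x_i$. At price $p$, its gradient is $2w_i\big((1-p)\bar x+px_i-t_i\big)$, of norm at most $3\rho w_i$. For convex $L$-Lipschitz losses on a set of diameter $2\rho$, gradient descent with step $2\rho/(L\sqrt T)$ has average regret at most $2\rho L/\sqrt T$ \citep{zinkevich2003}. Any behavior has average regret at most $2\rho L$. Hence $R\le6\rho^2(T^{-1/2}+\beta)$, and Theorem~\ref{thm:main} applies.
\end{proof}

To compute its gradient, an influencer needs only its own target and action, the average action and the price.

Finally, we show that the exaggeration, the noise and the independence assumption each serve a purpose.

\begin{prop}[Three Barriers]\label{prop:barriers}
Let $n$ be even and the weights equal.
\begin{enumerate}
\item[(a)] If reporting one's target is a dominant strategy, then truthful play has excess at least $1/16$ at some targets.
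\item[(b)] If the receiver is deterministic and always has a pure Nash equilibrium, then at some targets it has one with excess at least $1/4$. This includes BIG with any action space.
\item[(c)] For some distribution of correlated targets, every receiver has a CCE with excess at least $1/16$.
\end{enumerate}
\end{prop}
\begin{proof}
Fix a unit vector $u$ and split the influencers into halves $A$ and $B$. For $k\in\{0,1\}$, let $t^k$ give target $-u$ to $A$ and $ku$ to $B$. The average targets are $-u/2$ and $0$. Suppose that the outputs $\hat x^k$ at these profiles have excesses $\varepsilon_k$ and satisfy
\begin{equation}\label{eq:mimic}
\E|\hat x^0|^2\le\E|\hat x^1|^2.
\end{equation}
The right side is $\varepsilon_1$. The triangle inequality in $L^2$ gives $1/2\le\sqrt{\varepsilon_0}+\sqrt{\varepsilon_1}$, so $\varepsilon_0+\varepsilon_1\ge1/8$.

(a) Change the reports of $B$ from $0$ to $u$ one at a time. By truthfulness at target $0$, no change decreases $\E|\hat x|^2$. This gives \eqref{eq:mimic}.

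(b) We use the monotonicity argument of \citet{maskin1999}. Take a pure equilibrium at $t^1$, with output $z$. If $|z|>1$ we are done. Otherwise it remains an equilibrium when the targets of either half are moved to $z$. The two resulting excesses are $|z\pm u|^2/4$, and their sum is at least $1/2$.

(c) Draw $t^0$ or $t^1$ with equal probability. Consider three teams: $A$, the set $B$ at $t^0$, and the set $B$ at $t^1$. Each chooses a joint action for its members to minimize their common expected loss. A game with compact metric action spaces and continuous losses has a mixed equilibrium \citep{glicksberg1952}. The resulting play is a CCE, because a team can carry out any member's deviation. The second team can copy the third, which gives \eqref{eq:mimic}.
\end{proof}

\section{Extensions}

\subsection{Linear Rewards and a Common Cost}

Squared loss supplied a cost that everyone dislikes equally, namely noise. Any such cost will do. We now take the inner product loss of \citet{wu2025} and add a common cost to it.

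Let $Y$ be a compact convex subset of the unit ball that contains the ball of radius $\gamma>0$ about the origin. An outcome is a point $m\in Y$ together with a cost $v\ge0$. Influencer $i$ loses $v-t_i\cdot m$. Regret is defined as before, and the excess loss is
\[
\Ex:=\E\Big[\max_{m'\in Y}\bar t\cdot m'-\bar t\cdot m+v\Big].
\]

The new difficulty is that an average of exaggerated actions may be infeasible. Projecting it onto $Y$ destroys the potential. We use a second penalty to keep the average away from the region where the projection acts.

Take $\X$ and $V$ from Definition~\ref{df:budget} with $\eta=w^{1/4}$, so that $h=1000\eta$. Put
\[
\zeta:=\sqrt{\eta/\gamma},\qquad Z:=\zeta(1-\zeta)Y,\qquad J(z):=\frac{400}{\eta^3}\dist(z,Z)^2.
\]
Writing $\Pi$ for Euclidean projection, the receiver outputs
\begin{equation}\label{eq:linear}
m:=\Pi_Y(\bar x/\zeta),\qquad v:=\frac{|\bar x|^2+V(x)+J(\bar x)}{2\zeta}.
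\end{equation}

\begin{thm}[Efficiency for Linear Rewards]\label{thm:linear}
There are absolute constants $c,K>0$ such that the following holds whenever $w\le c\gamma^4$. For fixed or independent targets, every play of the receiver \eqref{eq:linear} satisfies
\[
\Ex\le K\,w^{1/8}\gamma^{-1/2}+4R.
\]
\end{thm}
\begin{proof}
For small $c$ we have $\zeta<1$, and the conditions of Definition~\ref{df:budget} hold. All implied constants below are absolute. Let $\ell_i$ still denote $|\bar x-t_i|^2+V(x)$. Then
\[
2\zeta(v-t_i\cdot m)=\ell_i(x)-|t_i|^2+J(\bar x)+g_i(\bar x),\qquad g_i(z):=2t_i\cdot\big(z-\Pi_{\zeta Y}(z)\big).
\]
Let $m^*$ maximize $\mu\cdot m$ over $Y$. Take $y$ from Lemma~\ref{lem:ref} with $z=\zeta(1-\zeta)m^*\in Z$, and put $a_i:=w_i(y_i-x_i)$. We bound the effect of the deviations $y_i$ on the two new terms.

The function $\dist(\cdot,Z)^2$ is convex with a $2$-Lipschitz gradient. Summing first-order expansions, as in Lemma~\ref{lem:key}, gives
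\[
\sum_i\big[J(\bar x)-J(\bar x+a_i)\big]\ge J(\bar x)-J(\bar y)-0.4h\|x-y\|^2.
\]
Here $\E J(\bar y)\le400\eta^{-3}\cdot4w=O(\eta)$.

Each $g_i$ is $2$-Lipschitz. It vanishes on $\zeta Y=Z+\zeta^2Y$, which contains every point within $\eta$ of $Z$. Also $|a_i|\le2\rho w_i\le\eta/2$. Thus $\sum_i|g_i(\bar x)-g_i(\bar x+a_i)|$ is zero when $\dist(\bar x,Z)\le\eta/2$, and is always at most $4\rho=24/\eta$. In both cases it is at most $J(\bar x)/4$.

Adding these bounds to \eqref{eq:master}, and using $|\bar x-\bar y|\le\|x-y\|$, we obtain
\[
2\zeta R\ge\E\big[|\bar x-\bar t|^2-|\bar y-\bar t|^2+0.35V(x)+\tfrac34J(\bar x)\big]-O(\eta)\big(1+\E\|x-y\|^2\big).
\]
We have $|\bar x|^2\le2+2J(\bar x)$. Since $\E\bar y=z$, we also have $\E|\bar y|^2\le\zeta^2+4w$. So \eqref{eq:size} gives $\E\|x-y\|^2\le\E[4J(\bar x)+2V(x)]+O(1)$. For small $c$ these terms can be absorbed, leaving
\begin{equation}\label{eq:absorbed}
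\E\big[|\bar x|^2-2\bar t\cdot\bar x+\tfrac14V(x)+\tfrac12J(\bar x)\big]\le\E\big[|\bar y|^2-2\bar t\cdot\bar y\big]+O(\eta)+2\zeta R.
\end{equation}

On the right, $\E[\bar t\cdot\bar y]=\mu\cdot z+\kappa\E|\bar t-\mu|^2\ge\zeta\mu\cdot m^*-\zeta^2$. On the left, $|\bar x-\zeta m|$ is zero when $\dist(\bar x,Z)\le\eta$, and is always at most $\dist(\bar x,Z)$. Hence $2\bar t\cdot(\bar x-\zeta m)\le J(\bar x)/4$, and the left side is at least $2\zeta\,\E[v/4-\bar t\cdot m]$. Dividing \eqref{eq:absorbed} by $2\zeta$ and using $w\le\eta\le\zeta^2$,
\[
\mu\cdot m^*+\E[v/4-\bar t\cdot m]\le O(\zeta)+R.
\]
Finally, $\E\max_{m'\in Y}\bar t\cdot m'\le\mu\cdot m^*+\sqrt w$. Since $\max_{m'}\bar t\cdot m'-\bar t\cdot m\ge0$, we conclude that $\Ex/4\le O(\zeta)+R$.
\end{proof}

\subsection{Few Influencers}

A simpler idea is to drop the budget and make the noise proportional to the disagreement. This is the Groves--Ledyard charge, paid in noise. It makes correlated equilibria nearly efficient for every $n$. For no-regret play it works only up to a sharp threshold.

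\begin{prop}[Proportional Noise]\label{prop:linear}
Let the weights be equal and the targets fixed. Let the action space be the unit ball, and let $V=\lambda D$ with $\lambda\ge1$. The only correlated equilibrium is $x_i^*=\bar t+(t_i-\bar t)/\lambda$, with social loss $(1+1/\lambda)\sigma^2$. If $\lambda<\frac{2n-1}{n-1}$, it is also the only CCE. Otherwise, when all targets are $0$, there is a CCE with excess $1$.
\end{prop}
\begin{proof}
The profile $x^*$ is feasible, with mean $\bar t$ and noise $\sigma^2/\lambda$. For $e=x-x^*$, the difference $\phi(x)-\phi(x^*)$ is the positive definite form $Q(e)=|\bar e|^2+\lambda D(e)$. A game with compact convex action spaces and a smooth, strictly convex loss potential has the minimizer as its only correlated equilibrium \citep{neyman1997}.

The coefficient of $|e_i|^2$ in $Q$ is $s/n$, where $s:=(1+\lambda(n-1))/n\le\lambda$. Therefore
\[
G(x,x^*)=2Q(e)-s\|e\|^2=(2-s)|\bar e|^2+(2\lambda-s)D(e).
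\]
If $\lambda<\frac{2n-1}{n-1}$, then $s<2$. This form is then positive definite, so the CCE is unique.

Otherwise, let all targets be $0$, and let everyone play the same unit vector $\pm u$ according to a fair coin. The other actions have mean zero, so the best fixed deviation is $0$. By symmetry each regret equals $(2-s)/n\le0$. The output is $\pm u$.
\end{proof}

For every $n$, this achieves a no-regret price of anarchy arbitrarily close to $\frac{3n-2}{2n-1}<\frac32$. One might hope that a cleverer receiver approaches $1$ for every $n$. We prove that none does for $n=2$, whatever its action spaces.

\begin{thm}[Two Influencers Cannot Be Served]\label{thm:two}
There is an absolute constant $\varepsilon>0$ such that every receiver for two equally weighted influencers has, at some fixed targets, a CCE with excess at least $\varepsilon$.
\end{thm}
\begin{proof}
We use nine profiles on a line, with $t_1\in\{-1,-0.8,-0.6\}$ and $t_2\in\{0.6,0.8,1\}$. Suppose that at each of them every CCE has excess below $\varepsilon$. We derive a contradiction for small $\varepsilon$. Put $\delta:=\sqrt\varepsilon$. All implied constants are absolute.

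\emph{A certificate at each profile.} The plays with excess at least $\varepsilon$ form a weakly compact convex set. Each of them admits a strictly profitable fixed deviation, and by compactness finitely many deviations suffice. By the minimax theorem, one convex combination of their gains is positive on the whole set. Grouping by player gives weights $\alpha_1,\alpha_2\ge0$ and mixed actions $\pi_1,\pi_2$ such that
\begin{equation}\label{eq:cert}
\Ex\ge\varepsilon\quad\Longrightarrow\quad\alpha_1r_1+\alpha_2r_2>0,\qquad\text{where } r_i:=\E[\ell_i(x)-\ell_i(\pi_i,x_{-i})].
\end{equation}
If $\alpha_i=0$, choose $\pi_i$ arbitrarily.

At the product play $\pi=(\pi_1,\pi_2)$ both $r_i$ vanish, so its excess is below $\varepsilon$. After a unilateral deviation from $\pi$ that does not increase the deviator's loss, both $r_i\le0$, so the excess is again below $\varepsilon$. Two outputs with excess below $\varepsilon$ give each player the same loss up to $O(\delta)$. Thus no unilateral deviation from $\pi$ gains more than $O(\delta)$.

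\emph{Two profiles with the same $t_1$ cannot both have $\alpha_1\ge\alpha_2$.} Suppose they do. Translate them to $t=(0,2b)$ and $t'=(0,2c)$ with $b<c$. Our choice of profiles ensures $c<2b$. Call their certificates $(\alpha,\pi)$ and $(\alpha',\pi')$. Let
\[
f,\quad f',\quad o,\quad o'\qquad\text{be the outputs of}\qquad(\pi_1,\pi_2),\quad(\pi_1',\pi_2'),\quad(\pi_1,\pi_2'),\quad(\pi_1',\pi_2).
\]
For a random output $g$, let $L_z(g)$ be its expected squared distance from the point $z$ of the line. Let $m(g)$ be its mean coordinate along the line. Then
\[
L_z(g)=L_0(g)-2z\,m(g)+z^2\ge(z-m(g))^2.
\]
We know that $L_z(f)=(z-b)^2+O(\delta)$ and $L_z(f')=(z-c)^2+O(\delta)$ for $|z|\le2$, and that $m(f')=c+O(\delta)$.

First, $o$ is a deviation of player 2 from $\pi$, so
\begin{equation}\label{eq:o1}
L_{2b}(o)\ge b^2-O(\delta).
\end{equation}
If $o$ had excess below $\varepsilon$ at $t'$, then $L_{2b}(o)=(2b-c)^2+O(\delta)$, which contradicts \eqref{eq:o1}. But $o$ is also a deviation of player 1 from $\pi'$. That deviation must therefore be strictly harmful: $L_0(o)>L_0(f')$.

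Second, the play $\pi'$ has excess $(c-b)^2+O(\delta)\ge\varepsilon$ at $t$. In \eqref{eq:cert} its gains are
\[
r_1=L_0(f')-L_0(o)<0,\qquad r_2=L_{2b}(f')-L_{2b}(o').
\]
Since $\alpha_1\ge\alpha_2$, we get $r_2>-r_1>0$. Hence $(2b-m(o'))^2\le(2b-c)^2+O(\delta)$, and so $m(o')\ge c-O(\delta)$. Now $o'$ is a deviation of player 2 from $\pi'$, so
\[
O(\delta)\ge L_{2c}(f')-L_{2c}(o')=r_2+4(c-b)\big(m(o')-m(f')\big)\ge r_2-O(\delta).
\]
Thus $-r_1<r_2\le O(\delta)$. We have shown
\begin{equation}\label{eq:o2}
L_0(o)\le c^2+O(\delta),\qquad L_0(o')\ge m(o')^2\ge c^2-O(\delta).
\end{equation}

Third, the play $\pi$ has excess at least $\varepsilon$ at $t'$. Its gains there are
\[
r_1'=L_0(f)-L_0(o')\le-(c^2-b^2)+O(\delta)<0,\qquad r_2'=L_{2c}(f)-L_{2c}(o).
\]
Since $\alpha_1'\ge\alpha_2'$, \eqref{eq:cert} requires $r_1'+r_2'>0$. The function $A(z):=L_z(f)-L_z(o)$ is affine. By \eqref{eq:o1} and \eqref{eq:o2}, $A(2b)\le O(\delta)$ and $A(0)\ge-(c^2-b^2)-O(\delta)$. Therefore
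\[
r_2'=A(2c)=\frac cbA(2b)-\Big(\frac cb-1\Big)A(0)\le\Big(\frac cb-1\Big)(c^2-b^2)+O(\delta).
\]
So $r_1'+r_2'\le-(2-c/b)(c^2-b^2)+O(\delta)<0$, a contradiction.

\emph{Counting.} At most three of the nine profiles have $\alpha_1\ge\alpha_2$, one for each value of $t_1$. Exchanging the players and reflecting the line, at most three have $\alpha_2\ge\alpha_1$. Every profile is of one of these two kinds, which is impossible.
\end{proof}

For two influencers, the kind of learning thus decides what a designer can achieve. Correlated equilibria, which arise when there is no swap regret, can be made arbitrarily efficient. Coarse correlated equilibria cannot.

\section{Implications to Value Alignment}

\subsection{Learning an Ideal Point}

In the alignment model of \citet{wu2025}, provider $i$ has a true ideal point $t_i$ and labels pairs of responses as if its ideal point were $x_i$. It prefers $u$ to $u'$ with log-odds $|u'-x_i|^2-|u-x_i|^2$.

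These log-odds are affine in $x_i$. If the responses are bounded and their differences span $\R^d$, the expected log-likelihood of provider $i$'s labels is uniquely maximized at $x_i$. Suppose that the algorithm fits one ideal point in $\X$ to each provider. In the limit of many labels, choosing how to label is then the same as choosing an action in $\X$. The algorithm can average the fitted points and perturb the average as in Definition~\ref{df:budget}.

Theorems~\ref{thm:unique} and~\ref{thm:main} apply to this idealized pipeline. \textbf{The providers label untruthfully, yet the model is aligned to the average of their true values.} In the setting of Theorem~\ref{thm:unique}, the equilibrium data even determine the true values, through $t_i=\bar x+p(x_i-\bar x)$.

\subsection{Choosing a Policy}

Suppose instead that the providers have arbitrary rewards in $[0,1]$ for $k$ candidate policies. The developer chooses a lottery over the policies and a release delay $v$, which costs each provider $v$.

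After centering at the uniform lottery, the simplex lies in the unit ball of its hyperplane and contains the ball of radius $1/k$. Dividing rewards and delay by $\sqrt k$ puts the projected reward vectors in the unit ball. By Theorem~\ref{thm:linear}, for $n\ge k^4/c$ equally weighted providers, every CCE attains the maximum average reward up to $O(kn^{-1/8})$. The cost of the delay is included in this bound.

The theorem also applies when $Y$ is the known set of expected feature vectors of mixed policies, suitably centered and scaled. This is the linear reward model of \citet{buening2025}. Their factor-$n$ impossibility does not apply, because we allow a common cost and do not require truthful labels.

\section{Conclusion and Future Work}

We proved that a shared budget for exaggeration makes every no-regret play of a large population nearly optimal, without payments, priors or memory. Truthful receivers cannot do this. Neither can the original affine receiver, nor any receiver that faces only two influencers.

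Our constants are large, and we have not shown that the rates are optimal. When the spread is below $\eta$, the guarantee is additive rather than multiplicative. We do not know whether the impossibility for two influencers holds for every fixed $n$. Applying the receiver to real feedback will also require an analysis with finitely many labels per provider.

\end{document}
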